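# On the Expressibility and Learnability of Modal Tasks in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study *modal* tasks, in which an agent is rewarded for what it could do as well as for what it does. We determine which of these tasks can be specified without a model of the environment, and what they cost to learn. The two questions have the same answer. Call a modal reward *local* if, up to potential shaping, the reward of each action depends only on the transition probabilities of that action. A local reward, added to any ordinary reward, is a multi-objective task, and if it is Lipschitz then it can be learnt with regret $\tilde O(\sqrt T)$. Any other modal reward, added to almost any ordinary reward, cannot be expressed by *any* preference over trajectory distributions. For some ordinary rewards it also forces regret $\Omega(T^{2/3})$, because the learner must take actions that it knows are never optimal. Every non-vacuous modal property of states is of this second kind. We also classify the minimax regret of almost every Lipschitz modal task as $0$, $\Theta(\sqrt T)$, or $\Theta(T^{2/3})$ when any state can be initial, and give an algorithm with the optimal exponent for nested affordances.

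## 1 Introduction

Many instructions for a reinforcement learning (RL) agent concern possibilities. We may want it to keep the option of going home, to stay out of positions from which it could do harm, or to leave its own power unchanged. Skalse and Abate (2023a) named such tasks *modal*, and formalised them as rewards that depend on the transition function. They observed that no fixed Markovian reward expresses a modal reward in all environments unless the latter is *vacuous*. However, vacuity is defined as the existence of such a Markovian reward, so this does not tell us which tasks are affected. It also leaves open whether the obstacle is specific to Markovian rewards. Their other two classes, multi-objective and risk-sensitive tasks, are handled by richer formalisms, and one might hope for the same here. Finally, they sketched an algorithm for some modal tasks, but did not analyse the cost of learning.

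We resolve these questions. Our main result, Theorem 4, states that three properties of a Lipschitz modal reward are equivalent:

- It is *local*, in the sense given in the abstract.
- Its sum with any ordinary reward can be expressed by some preference over trajectory distributions.
- Its sum with any ordinary reward can be learnt with regret $o(T^{2/3})$, and then also with regret $\tilde O(\sqrt T)$.

In Section 3, we study expressivity. Our negative results cover every formalism that judges a policy by its trajectory distribution, including reward machines, linear temporal logic, multi-objective RL (MORL), convex RL, and risk-sensitive RL.

In Section 4, we study learning. We show that a non-local reward imposes a trade-off between regret and the use of a forbidden action. We then give a simple criterion that determines the regret of almost every individual task.

In Section 5, we solve affordance-based tasks with any depth of nesting. In Section 6, we discuss implications and related work.

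## 2 Preliminaries

Fix finite sets $\mathcal S$ and $\mathcal A$ with $|\mathcal S|\ge3$ and $|\mathcal A|\ge2$, an initial distribution $\mu_0$, and a discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. We call the elements of $E=\mathcal S\times\mathcal A$ *pairs*. An *environment* is a transition function $x=(x_e)_{e\in E}$, with *rows* $x_e\in\Delta(\mathcal S)$. It is *positive* if all its entries are positive. We use the distance $\|x-y\|=\max_e\|x_e-y_e\|_1$.

Policies are stationary unless stated otherwise. We identify a deterministic policy $\pi$ with the set of pairs $(s,\pi(s))$. The *occupancy* of a policy $\sigma$ is $m^\sigma_x(e)=\sum_t\gamma^t\,\mathbb P((s_t,a_t)=e)$.

A *modal reward* is a bounded map $x\mapsto R^\Diamond_x\in\mathbb R^E$. It is *vacuous* if some fixed reward orders policies as $R^\Diamond_x$ does in every $x$. Modal rewards usually serve as penalties attached to some other goal. We therefore consider *tasks* $R+R^\Diamond$, where the *base reward* $R\in\mathbb R^E$ is an ordinary reward, and let $J_x(\sigma)=m^\sigma_x\cdot(R+R^\Diamond_x)$.

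Throughout, we assume that $\mu_0$ has full support or that $R^\Diamond$ is continuous. This rules out rewards that behave irregularly only at unreachable states.

For a reward $W$, the *advantage* of $e=(s,a)$ is $A^\pi_x[W](e)=Q^\pi(e)-V^\pi(s)$, computed in $x$. We write $A^\pi_x$ for $A^\pi_x[R^\Diamond_x]$. For a task, the *gap* of $e$ is $\Gamma_x(e)=V^\star(s)-Q^\star(e)$, and $O(x)$ is the set of pairs with gap zero. A *shaping term* in $x$ is a reward of the form $(s,a)\mapsto\gamma\,x_{(s,a)}\cdot\Phi-\Phi(s)$. Adding one shifts the value of all policies equally (Ng et al., 1999).

A *learner* knows the task, $\mu_0$, and $\gamma$, but not $x$. In episode $t$ it chooses a policy $\sigma_t$, which may be history-dependent, and observes the transitions that occur. Each episode starts from $\mu_0$, and ends with probability $1-\gamma$ after each transition. The *minimax regret* of the task is
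$$
\mathrm{Reg}_T=\inf_{\text{learners}}\ \sup_x\ \mathbb E\sum_{t=1}^T\Big(\max_\sigma J_x(\sigma)-J_x(\sigma_t)\Big).
$$
Constants may depend on $\mathcal S,\mathcal A,\mu_0,\gamma$ and the task, but not on $T$ or the true environment.

**A Remark on Feedback:** The learner knows the function $R^\Diamond$, but is not told its values in the true environment. To supply those values, the designer would need to know the environment. The purpose of a modal specification is to avoid this requirement.

## 3 Expressing Modal Tasks

We first need a definition that covers the usual formalisms at once. Their common feature is that they evaluate a policy by what happens when it is run.

**Definition 1.** A **categorical objective** is a preorder $\succeq$ on distributions over trajectories. In each environment, it compares policies through their trajectory distributions, and it *selects* those policies that are $\succeq$ all others. It **expresses** a task if it orders policies as $J_x$ does in every $x$. It **implements** a task if, in every $x$, it selects at least one policy and selects only optimal ones.

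The preorder may be tailored to the task, and need not be linear, continuous, or computable. It just cannot depend on $x$.

**Definition 2.** A modal reward $r$ is **row-wise** if $r_x(e)=r_e(x_e)$ for some functions $r_e:\Delta(\mathcal S)\to\mathbb R$. A modal reward $R^\Diamond$ is **local** if there is a row-wise $r$ such that $R^\Diamond_x-r_x$ is a shaping term in every $x$.

For example, a penalty on the entropy of the next state is local. Note that the shaping potential may depend on $x$ arbitrarily. All proofs are given in the appendix.

**Theorem 1.** *If $R^\Diamond$ is local, then $R+R^\Diamond$ is expressed by a categorical objective for every $R$. If $R^\Diamond$ is not local, then:*

1. *for every $R$ outside one affine hyperplane, no categorical objective expresses $R+R^\Diamond$;*
2. *for every $R$ in a non-empty open set, no categorical objective implements $R+R^\Diamond$.*

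In the local case, the objective is a function of the expected discounted counts of the transitions $(s,a,s')$. It is therefore a MORL objective, with one reward for each transition.

To see where locality comes from, note that a categorical comparison of two policies cannot depend on a row that neither uses. This still allows it to depend jointly on all the rows that they do use. The main step is to show that these joint dependencies can only be consistent with each other if they come from a single row-wise reward.

We can also characterise a single task, with no quantification over base rewards. An environment-dependent scale then appears. A *history-dependent reward* evaluates policies by $\mathbb E\sum_t\gamma^t\rho(s_0,a_0,\dots,s_{t+1})$ for some bounded $\rho$.

**Theorem 2.** *Let $|\mathcal A|\ge4$, and consider positive environments only. Suppose that in at least one of them, no two deterministic policies have the same value under $R^\Diamond$.*

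1. *A categorical objective expresses $R^\Diamond$ if and only if there are a row-wise $r$ and numbers $c_x>0$ such that $R^\Diamond_x-c_xr_x$ is a shaping term in every $x$. (Here $r$ may be unbounded.)*
2. *A history-dependent reward expresses $R^\Diamond$ if and only if a Markovian reward $R(s,a,s')$ does.*

History-dependent rewards include reward machines. By telescoping, they also include expected Lipschitz utilities of the return. Part 2 thus says that neither memory nor such utilities add anything for these tasks.

The modal rewards of most interest measure some property of a state, such as what can be reached from it or how much control it confers. For these, locality is very restrictive.

**Corollary 1.** *Let $R^\Diamond_x(s,a)$ be either $\varphi(s,x)$ or $\mathbb E_{s'\sim x_{(s,a)}}\varphi(s',x)$. If $R^\Diamond$ is local, then it differs from a fixed reward by shaping terms, and so it is vacuous. If $\varphi$ is continuous, then $R^\Diamond$ is local if and only if all the differences $\varphi(s,x)-\varphi(s',x)$ are independent of $x$.*

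This covers two motivating examples of Skalse and Abate (2023a).

The *danger penalty* is $\varphi=-V_1^\star$, where $V^\star_1$ is the optimal value for entering a non-empty proper subset of unsafe states. It is constant in $s$ if all rows are equal, but not if all states are absorbing. It is therefore not local.

The *irreversibility penalty* is $-1$ if a designated home state is unreachable from $s$, and $0$ otherwise. Its advantages vanish in positive environments, but not when the agent can choose between staying home and entering a trap. They are therefore discontinuous, unlike those of a fixed reward, and this penalty is not local either.

## 4 Learning Modal Tasks

The results above concern exact expression, and they can be evaded approximately. An objective could demand that every action is taken with some small probability, and then read the relevant rows off the trajectory distribution. Our next result shows that something of this kind is unavoidable, and quantifies its cost.

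**Theorem 3.** *Suppose $R^\Diamond$ is not local. Then there are a pair $f$, a constant $c>0$, and a bounded set $\mathcal R$ of base rewards such that:*

1. *$\Gamma_x(f)\ge1$ for every $R\in\mathcal R$ and every $x$;*
2. *for all $T,N\ge1$, there is an $R\in\mathcal R$ for which any learner that takes $f$ at most $N$ times in expectation, in every environment, has worst-case regret at least $cT/\sqrt N$.*

*In particular, $\sup_{R\in\mathcal R}\mathrm{Reg}_T=\Omega(T^{2/3})$. Moreover, if $x\mapsto A^\pi_x(e)$ is discontinuous for some deterministic $\pi$ and some $e$, then $\mathrm{Reg}_T=\Omega(T)$ for some $R$.*

The learner knows from the outset that $f$ is a mistake in every environment. It must nonetheless take $f$ repeatedly, because the choice between two *other* actions depends on what $f$ would do.

We can now state our main result.

**Theorem 4.** *Let $R^\Diamond$ be Lipschitz, and let $\mu_0$ be arbitrary. The following are equivalent:*

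1. *$R^\Diamond$ is local.*
2. *For every $R$, some categorical objective expresses $R+R^\Diamond$.*
3. *For every $R$, some categorical objective implements $R+R^\Diamond$.*
4. *For every $R$, $\mathrm{Reg}_T=O(\sqrt{T\log T})$.*
5. *For every $R$, $\mathrm{Reg}_T=o(T^{2/3})$.*

*If they fail, then $\mathrm{Reg}_T=\Omega(T^{2/3})$ for a set of base rewards of positive Lebesgue measure.*

Theorem 4 does not say which base rewards are the hard ones. To identify them, we use the following definition.

**Definition 3.** A **switch** of a task is a line segment $[x,y]$ of environments, along which only one row $f$ varies, such that $O(x)\ne O(y)$. It is **idle** if $f\notin O(z)$ for every $z\in[x,y]$.

In an idle switch, the optimal behaviour changes as a result of changing an action that it never uses. Ordinary rewards have no idle switches.

**Theorem 5.** *Let $R^\Diamond$ be Lipschitz, and let $\mu_0$ have full support. For Lebesgue-almost every $R$,*
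$$
\mathrm{Reg}_T=\begin{cases}0&\text{if the task has no switch,}\\ \Theta(\sqrt T)&\text{if it has a switch, but no idle switch,}\\ \Theta(T^{2/3})&\text{if it has an idle switch.}\end{cases}
$$
*The upper bounds hold for every $R$.*

The exceptional set cannot be removed. Suppose there are three actions, and give them rewards $-\max(u,0)^2$, $-\min(u,0)^2$, and $-1$ at one state $s$, where $f$ is the third of these pairs and $u=x_f(s)-1/2$. Let all other rewards be zero. This task has an idle switch. However, acting on an estimate $\hat u$ costs only $O((\hat u-u)^2)$ per episode, so exploring for $\sqrt T$ episodes gives regret $O(\sqrt T)$.

## 5 Solving Affordance-Based Tasks

If $\mu_0$ lacks full support, then even a Lipschitz modal reward can be unlearnable, since it may depend on rows that cannot be reached. We now show that this does not happen for rewards built from affordances.

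**Definition 4.** A **nested affordance reward** of depth $0$ is the expectation of a Markovian reward $R(s,a,s')$. One of depth $k+1$ has the form
$$
R^\Diamond_x(s,a)=\mathbb E_{s'\sim x_{(s,a)}}F\big(s,a,s',\mathbf V_x(s),\mathbf V_x(s')\big).
$$
Here $F$ is Lipschitz in its last two arguments, and $\mathbf V_x$ lists the optimal value functions of finitely many rewards of depth at most $k$, each with its own discount in $(0,1)$.

Depth $1$ is the Lipschitz case of the class proposed by Skalse and Abate (2023a, Appendix D), who also mention the possibility of nesting.

**Theorem 6.** *For every $\mu_0$, every nested affordance reward, and every base reward, $\mathrm{Reg}_T=O(T^{2/3}\sqrt{\log T})$.*

The algorithm spends $T^{2/3}$ episodes seeking out poorly estimated rows, and then plans in its empirical model. By Corollary 1 and Theorem 4, the exponent cannot be improved even for the danger penalty.

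## 6 Discussion

We have shown that one condition, locality, governs both whether a modal reward can be stated in terms of trajectories and whether it can be learnt at the usual rate. The three classes of Skalse and Abate (2023a) are thus not on an equal footing. Multi-objective and risk-sensitive tasks call for a richer way to evaluate trajectory distributions, whereas no such evaluation suffices for a non-local reward with a typical base reward.

This has two practical implications. First, a model of human preferences over trajectory distributions is misspecified for such tasks, however flexible it is. Second, a modal safety penalty can make *training* less safe. By Theorem 3, a learner without a simulator or prior knowledge of the dynamics may have to take a forbidden action polynomially often in order to achieve regret $T^{1-\Omega(1)}$.

Our results have some limits. We consider finite environments, and do not optimise the dependence on $|\mathcal S|$, $|\mathcal A|$, or $\gamma$. We also let the rows vary independently. If the rows share parameters, then safe actions may reveal what unsafe ones would do, and it would be interesting to identify the right notion of locality for that case. Finally, we do not know how far the hypotheses of Theorem 2 can be weakened.

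### 6.1 Related Work

The closest work is that of Skalse and Abate (2023a), from which we take modal rewards, vacuity, affordances, and our two examples. Abel et al. (2021) and Bowling et al. (2023) study what Markovian rewards can express. Subramani et al. (2024) compare 17 formalisms, but allow the specification to be chosen after the environment, in which case any modal reward is an ordinary one.

Alur et al. (2022) study translations between specifications when the dynamics are unknown. Yang et al. (2022, 2023) relate the learnability of trajectory objectives to finitariness and continuity. The last claim of Theorem 3 is in the spirit of the impossibility results in this line of work.

The rates $0$, $\sqrt T$, $T^{2/3}$, and $T$ are familiar from finite partial monitoring (Bartók et al., 2014; Lattimore and Szepesvári, 2019), and similar rates arise with feedback graphs (Alon et al., 2015). Our two-point lower bound follows that literature, and the absence of idle switches plays the role of its local observability. It also resembles non-bossiness in mechanism design (Satterthwaite and Sonnenschein, 1981). The classification of finite games relies on losses that are linear in the unknown distribution. Ours are arbitrary Lipschitz functions, for which the criterion holds only almost everywhere. Foster et al. (2023) and Chen and Rakhlin (2025) give general complexity bounds for decision making with unobserved objectives. They do not identify which rewards have which rate, or connect rates to expressivity.

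Our algorithms adapt optimism (Jaksch et al., 2010), phased elimination (Auer and Ortner, 2010), and reward-free exploration (Jin et al., 2020; Kaufmann et al., 2021). Lemma 1 below is a form of the characterisation of policy orderings by Skalse and Abate (2023b). Modal penalties against side effects were proposed by Krakovna et al. (2018) and Turner et al. (2020).

## Appendix A: Proofs

### A.1 Basic Facts

Below, $\pi$ and $\pi'$ are deterministic policies, and $\sigma$ may be history-dependent. We write $x[e\leftarrow p]$ for $x$ with row $e$ replaced by $p$.

Advantages are linear in the reward, and $W-A^\pi_x[W]$ is a shaping term. Hence $W$ is a shaping term if and only if $A^\pi_x[W]=0$ for one $\pi$, and then this holds for every $\pi$. Telescoping gives
$$
(m^\sigma_x-m^\pi_x)\cdot W=m^\sigma_x\cdot A^\pi_x[W],\qquad \ell_x(\sigma):=\max J_x-J_x(\sigma)=m^\sigma_x\cdot\Gamma_x.\tag{1}
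$$

The expected number of uses of $e$ in an episode is $m^\sigma_x(e)$, and the last pair of the episode has law $m^\sigma_x/H$. Let $\delta_e=\|x_e-y_e\|_1$. Episodes in $x$ and $y$ can be coupled so that they differ with probability at most $m^\sigma_x\cdot\delta$. Thus
$$
\|m^\sigma_x-m^\sigma_y\|_1\le H\,m^\sigma_x\cdot\delta\le H^2\|x-y\|.\tag{2}
$$
If $R^\Diamond$ is continuous or Lipschitz, then so are its values, advantages, and gaps.

A set of environments is *covered* if there is a $\kappa>0$ such that, in each of them, every $\sigma$ gives every state occupancy at least $\kappa$. Compact sets of positive environments are covered. If $\mu_0$ has full support, then every set is covered.

Two vectors are *aligned* if one is a positive multiple of the other.

**Lemma 1.** *Let $B\subseteq E\setminus\pi$, and let $x,y$ be covered environments that agree on $\pi\cup B$. If a categorical objective expresses a task, then the task's advantages under $\pi$, restricted to $B$, are aligned in $x$ and $y$.*

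*Proof.* A policy $\rho$ supported on $\pi\cup B$ has the same trajectory distribution in $x$ and $y$. These policies are thus ordered identically in both. By (1), each ordering is given by a linear functional of $(m^\rho(e))_{e\in B}$, whose coefficients are the advantages. These occupancy vectors form a convex set, which contains $0$ and a positive multiple of each basis vector. The set therefore has non-empty interior, and linear functionals that order it identically are aligned. ∎

### A.2 The Structure of Local Rewards

**Lemma 2.** *$R^\Diamond$ is local if and only if it has the following property:*

(L) *For all $\pi$ and $e$, $A^\pi_x(e)$ depends only on the rows of $x$ in $\pi\cup\{e\}$.*

*If $R^\Diamond$ is local and Lipschitz, then $r$ can be chosen Lipschitz.*

*Proof.* Row-wise rewards satisfy (L), and shaping does not change advantages. Conversely, assume (L).

*Step 1: constructing $r$.* Let $x^\nu$ be the environment whose rows all equal $\nu$. Fix any $\nu_0$, and let $x^0=x^{\nu_0}$. For each $e=(s,a)$, choose a policy $\pi_e\not\ni e$, and let $V_e$ be its value function under $R^\Diamond$ in $x^0$. Define
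$$
r_e(p)=A^{\pi_e}_{x^0[e\leftarrow p]}(e)+V_e(s)-\gamma\,p\cdot V_e.\tag{3}
$$
This is Lipschitz if $R^\Diamond$ is, and $r_{x^0}=R^\Diamond_{x^0}$. The difference $D=R^\Diamond-r$ satisfies (L). Call $x$ *null* if $D_x$ is a shaping term in $x$. We must show that every $x$ is null.

Call $x^\nu$ an *anchor* if every $x^\nu[e\leftarrow p]$ is null. Then $x^0$ is an anchor. Indeed, consider the advantages of $D$ under $\pi_e$ in $x^0[e\leftarrow p]$. The advantage of $e$ vanishes by (3). By (L), the others are the same as in $x^0$, where $D=0$.

*Step 2: if $x$ agrees with an anchor $x^\nu$ on some policy $\pi$, then $x$ is null.* For each $e$, (L) gives $A^\pi_x[D](e)=A^\pi_{x^\nu[e\leftarrow x_e]}[D](e)=0$.

*Step 3: three or more actions.* Given $x$, $\pi$, and $e$, choose $\pi'$ disjoint from $\pi\cup\{e\}$, and reset its rows to $\nu_0$. This does not change $A^\pi_x[D](e)$, and the resulting environment is null by Step 2. Hence $A^\pi_x[D](e)=0$.

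*Step 4: two actions.* We first prove the following claim. If $x^\nu$ is an anchor, $e=(s,b)\notin\pi$, and $\alpha:=A^\pi_x[D](e)\neq0$, then
$$
x_{(s',\pi(s'))}(s)=\nu(s)\quad\text{for all }s'\ne s.\tag{4}
$$

By (L), we may assume that all rows outside $\pi\cup\{e\}$ equal $\nu$. Let $\pi'$ be $\pi$ with its action at $s$ changed to $b$. Take $\rho\in\{\pi,\pi'\}$ and a pair $g$ at a state other than $s$. Reset to $\nu$ the row at $s$ that $\rho$ does not use. This does not change $A^\rho_x[D](g)$, and it leaves every state with a row equal to $\nu$. By Step 2, $A^\rho_x[D](g)=0$.

The case $\rho=\pi$ shows that $D_x-\alpha\mathbf 1_e$ is a shaping term. The case $\rho=\pi'$ then shows that $A^{\pi'}_x[\mathbf 1_e](g)=0$. Let $v$ be the value function of $\pi'$ under the reward $\mathbf 1_e$. Applying the last identity to both actions at $s'\neq s$, we obtain
$$
v(s')=\gamma\,\nu\cdot v=\gamma\,x_{(s',\pi(s'))}\cdot v.
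$$
Thus $v$ is constant away from $s$. Its value at $s$ is different, since $v(s)\ge1$ and $v(s')\le\gamma v(s)$. The second equality therefore gives (4).

Now choose $\nu_1$ with $\nu_1(s)\ne\nu_0(s)$ for every $s$. In $x^{\nu_1}[g\leftarrow p]$, take any $\pi\not\ni g$. All rows of $\pi$ equal $\nu_1$, so the claim for $\nu_0$ shows that all its advantages under $D$ vanish. Hence $x^{\nu_1}$ is also an anchor. Since (4) cannot hold for both $\nu_0$ and $\nu_1$, every advantage of $D$ is zero. ∎

Suppose that $R^\Diamond$ is not local, so that (L) fails. By changing one row at a time, we obtain a *witness*: a policy $\pi$, distinct pairs $e,f\notin\pi$, and environments $x,y$ that differ only in row $f$, such that
$$
A^\pi_x(e)<A^\pi_y(e).
$$
If the advantages are continuous, then we can make $x$ and $y$ positive by mixing both slightly with the uniform environment. Otherwise, $\mu_0$ has full support. In either case, $[x,y]$ is covered.

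**Lemma 3.** *Let $e=(s,b)\notin\pi$, let $\pi'$ be $\pi$ with its action at $s$ changed to $b$, and let $\theta$ range over a bounded interval. Let $R_\theta$ be $0$ on $\pi$, $-\theta$ on $e$, and $-K$ elsewhere. For sufficiently large $K$, the task $R_\theta+R^\Diamond$ satisfies the following in every environment $z$:*

- *All pairs outside $\pi\cup\{e\}$ have gap at least $1$.*
- *If $A^\pi_z(e)\le\theta$, then $\pi$ is optimal and $\Gamma_z(e)=\theta-A^\pi_z(e)$.*
- *If $A^\pi_z(e)\ge\theta$, then $\pi'$ is optimal and $\Gamma_z(s,\pi(s))\ge(A^\pi_z(e)-\theta)/H$.*

*Proof.* The values of $\pi$ and $\pi'$ are bounded independently of $K$. For large $K$, all pairs outside $\pi\cup\{e\}$ therefore have advantage at most $-1$ under both policies. The advantage of $e$ under $\pi$ is $\alpha=A^\pi_z(e)-\theta$, which settles the case $\alpha\le0$. If $\alpha\ge0$, then $V^{\pi'}(s)-V^\pi(s)\ge\alpha$. Applying (1) from $s$ shows that $(s,\pi(s))$ has advantage at most $-\alpha/H$ under $\pi'$. ∎

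### A.3 Expressivity

**Proof of Theorem 1.** For a trajectory distribution, let $m(e,s')$ be the expected discounted count of the transition $(e,s')$, and let $m(e)=\sum_{s'}m(e,s')$. If $R^\Diamond$ is local, then the task is expressed by
$$
\sum_{e:\,m(e)>0}m(e)\Big(R(e)+r_e\big(m(e,\cdot)/m(e)\big)\Big).\tag{5}
$$

Otherwise, take a witness. Since $|E\setminus\pi|\ge3$, there is a pair $g\notin\pi\cup\{e,f\}$. Let $\alpha$ and $\beta$ be the advantages of $e$ and $g$ under $\pi$ for the reward $R$. They are the same in $x$ and $y$, and $R\mapsto(\alpha,\beta)$ is linear and onto. If the task is expressed by a categorical objective, then Lemma 1 gives
$$
(A^\pi_x(e)+\alpha)(A^\pi_y(g)+\beta)-(A^\pi_y(e)+\alpha)(A^\pi_x(g)+\beta)=0.
$$
The left side is affine in $(\alpha,\beta)$, and the coefficient of $\beta$ is $A^\pi_x(e)-A^\pi_y(e)\ne0$. This proves part 1.

For part 2, take $R_\theta$ with $A^\pi_x(e)<\theta<A^\pi_y(e)$. Then $\pi$ is the unique optimal policy in $x$, and $\pi'$ is the unique optimal policy in $y$. This remains true for all nearby base rewards. Neither policy uses $f$, so their trajectory distributions $P$ and $P'$ are the same in both environments. An implementing objective selects $\pi$ in $x$, so $P\succeq P'$. It selects $\pi'$ in $y$, so by transitivity it also selects $\pi$ in $y$. This is a contradiction. ∎

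**Proof of Theorem 2.** The "if" direction of part 1 follows from (5), and that of part 2 is immediate.

*Part 1.* Let $x^0$ be the environment without ties. By (1), $A^\pi_{x^0}(g)\ne0$ whenever $g\notin\pi$. Choose policies $\pi_e\not\ni e$. By Lemma 1, the advantages under $\pi_e$ of the pairs other than $e$ are multiplied by a common factor $c(e,p)>0$ when we pass from $x^0$ to $x^0[e\leftarrow p]$. Define $r$ by (3), with the first term divided by $c(e,p)$.

Call $x$ *good* if the advantages of $R^\Diamond$ and $r$ in $x$ are aligned for one deterministic policy. Equivalently, $R^\Diamond_x-c_xr_x$ is a shaping term for some $c_x>0$, and then they are aligned for every deterministic policy. By construction, each $x^0[e\leftarrow p]$ is good.

Next, suppose that $x$ agrees with $x^0$ on $\pi\cup\{g\}$, where $g\notin\pi$. For any $e\notin\pi\cup\{g\}$, it agrees with the good environment $x^0[e\leftarrow x_e]$ on $\pi\cup\{e,g\}$. By Lemma 1, and by (L) for $r$, the advantages of $R^\Diamond$ and $r$ in $x$ are aligned on $\{e,g\}$. The advantage of $g$ under $r$ is $A^\pi_{x^0}(g)\ne0$, so the factor does not depend on $e$. Hence $x$ is good.

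Finally, take any $x$ and $\pi$, and any $e,f\notin\pi$. Since $|\mathcal A|\ge4$, the complement of $\pi\cup\{e,f\}$ contains a pair at every state, and two pairs at some state. It thus contains a set $\pi'\cup\{g\}$ with $g\notin\pi'$. Resetting these rows to those of $x^0$ produces a good environment that agrees with $x$ on $\pi\cup\{e,f\}$. As before, the advantages of $R^\Diamond$ and $r$ in $x$ are then aligned on $\{e,f\}$. Vectors that are aligned on every two coordinates are aligned, so $x$ is good.

*Part 2.* Let $F$ be the evaluation function of a history-dependent reward that expresses $R^\Diamond$. By part 1, it also expresses a row-wise $r$, whose evaluation function we denote by $J$. It suffices to show that each $r_e$ is affine, since then $r_e(p)=\sum_{s'}p(s')R(e,s')$ for some $R$.

Fix $e=(s,a)$, a policy $\pi\not\ni e$, and a pair $g\notin\pi$ at another state. Work in $x^0[e\leftarrow p]$. Consider the policy that takes $g$ with probability $u$ and $e$ with probability $v$ at their respective states, and otherwise follows $\pi$. Both $F$ and $J$ are continuously differentiable in $(u,v)$, since their $t$-th terms have derivatives of size $O((t+1)\gamma^t)$.

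At $v=0$, neither depends on $p$. There $J$ is a non-constant rational function of $u$, and hence $F$ is also non-constant. We can therefore fix $u\in(0,1)$, independently of $p$, at which $\partial_uF$ and $\partial_uJ$ are both non-zero. They have the same sign. Moreover, at $(u,0)$,
$$
\partial_vF/\partial_uF=\partial_vJ/\partial_uJ,
$$
since otherwise some direction $(w,1)$ would increase one function and decrease the other.

A history that uses $e$ twice or more has a factor $v^2$ in its probability. Any other history has a probability that is affine in $p$. Hence $\partial_vF(u,0)$ is affine in $p$. On the other hand,
$$
\partial_vJ(u,0)=m(s)\big(r_e(p)+\gamma\,p\cdot V-V(s)\big),
$$
where the state occupancy $m(s)>0$ and the value function $V$ do not depend on $p$. Thus $r_e$ is affine. ∎

**Proof of Corollary 1.** The second form differs from $\varphi(s,x)/\gamma$ by a shaping term, so we need only consider the first. Suppose that
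$$
\varphi(s,x)=r_{(s,a)}(x_{(s,a)})+\gamma\,x_{(s,a)}\cdot\Phi_x-\Phi_x(s).
$$
If two actions $a\ne b$ at $s$ have rows $p$ and $q$, then
$$
r_{(s,a)}(p)-r_{(s,b)}(q)=-\gamma(p-q)\cdot\Phi_x.
$$
Taking $p=q$ shows that $r_{(s,a)}=r_s$ does not depend on $a$. Now let a second state $s'$ have rows $q+\lambda(p-q)$ and $q$ in the same environment, where $\lambda\in[0,1]$. Then
$$
r_{s'}(q+\lambda(p-q))-r_{s'}(q)=\lambda\,(r_s(p)-r_s(q)).
$$
The case $\lambda=1$ shows that $r_s-r_{s'}$ is constant, and the general case then shows that $r_s$ is affine. We may thus write $r_s(p)=c(s)+\gamma\,p\cdot\Psi-\Psi(s)$, with a common vector $\Psi$. Hence $\varphi(\cdot,x)-c$ is a shaping term in every $x$.

The potential of this shaping term is orthogonal to all the differences $x_{(s,a)}-x_{(s,b)}$. For a dense set of $x$, these span the vectors with sum zero. The potential is then constant, and so is $\varphi(\cdot,x)-c$. If $\varphi$ is continuous, this extends to all $x$. The converse holds because constant rewards are shaping terms. ∎

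### A.4 Lower Bounds

**Lemma 4.** *Let $x,y$ be covered with constant $\kappa$, and let $H^2\|x-y\|\le\kappa/2$. Suppose some state $s$ has $\Gamma_x(s,a)+\Gamma_y(s,a)\ge\eta$ for every $a$. Then the regrets of any learner in $x$ and $y$ sum to at least $\kappa\eta T(1-d)/2$, where $d$ is the total variation distance between the two laws of the interaction.*

*We have $d\le TH\|x-y\|$. If $x$ and $y$ differ only in row $f$, which the learner uses $N$ times in expectation in $x$, then also $d\le\sqrt{N\,\mathrm{KL}(x_f\|y_f)/2}$.*

*Proof.* By (1) and (2), every $\sigma$ satisfies
$$
\ell_x(\sigma)+\ell_y(\sigma)\ge\eta\sum_a\min\{m^\sigma_x(s,a),m^\sigma_y(s,a)\}\ge\kappa\eta/2.
$$
Apply this to each $\sigma_t$, and integrate against the minimum of the two laws, which has mass $1-d$. The first bound on $d$ follows by coupling. The second follows from the chain rule for relative entropy and Pinsker's inequality. ∎

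**Proof of Theorem 3.** First suppose that $A^\pi_z(e)$ is discontinuous at $z=x$, so that $\mu_0$ has full support. There are a number $\theta$ and a sequence $y^k\to x$ such that $A^\pi_x(e)$ and the $A^\pi_{y^k}(e)$ lie on opposite sides of $\theta$, at distances bounded away from zero. For $R_\theta$, Lemma 3 lets us apply Lemma 4 with a fixed $\eta>0$. Letting $k\to\infty$ gives $\mathrm{Reg}_T\ge\kappa\eta T/4$. All claims follow, with $\mathcal R=\{R_\theta\}$ and any $f\notin\pi\cup\{e\}$.

Otherwise, take a witness with $x$ and $y$ positive, and let $b=A^\pi_y(e)-A^\pi_x(e)$. Let $\mathcal R$ consist of the $R_\theta$ with $|\theta|\le\sup_z|A^\pi_z(e)|$. Part 1 follows from Lemma 3.

Divide $[x,y]$ into $k=\lceil C\sqrt N\rceil$ equal pieces. Across some piece $[x',y']$, the advantage increases by at least $b/k$. Let $\theta$ be the average of its values at $x'$ and $y'$. By Lemma 3, the gap hypothesis of Lemma 4 holds with $\eta=\min\{1,b/(2kH)\}$. By positivity, $\mathrm{KL}(x'_f\|y'_f)=O(k^{-2})$. For large $C$, we thus have $H^2\|x'-y'\|\le\kappa/2$ and $d\le1/2$. This proves part 2.

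Finally, take $N=T^{2/3}$. A learner that uses $f$ more than $N$ times in expectation has regret at least $N$, by (1). Any other learner has regret at least $cT^{2/3}$. ∎

Call a switch $[x,y]$ *strict* if some deterministic policy is uniquely optimal in $x$ and is not optimal in $y$.

**Lemma 5.** *Let $R^\Diamond$ be Lipschitz, and fix a covered segment along which only row $f$ varies. The following holds for almost every $R$. If the segment is a strict switch, then $\mathrm{Reg}_T=\Omega(\sqrt T)$. If it is also idle, then $\mathrm{Reg}_T=\Omega(T^{2/3})$.*

*Proof.* Parameterise the segment linearly as $x(u)$, for $u\in[0,1]$. Given $\pi\ne\pi'$, let $h(u)=J_{x(u)}(\pi)-J_{x(u)}(\pi')$, and choose $g\in\pi\setminus\pi'$. Since $m^\pi_{x(u)}(g)\ge\kappa$, we can write
$$
h(u)=m^\pi_{x(u)}(g)\,\big(R(g)-\psi(u)\big),
$$
where $\psi$ is Lipschitz and does not depend on $R(g)$.

Let $Z$ consist of $0$, $1$, and the points where $\psi'$ is zero or undefined. Then $\psi(Z)$ has measure at most $\int_Z|\psi'|=0$. If $R(g)\notin\psi(Z)$, then every zero of $h$ is interior, and $h$ has a non-zero derivative there. The set of $R$ for which this conclusion fails is a projection of a Borel set, and is hence Lebesgue measurable. By Fubini's theorem, it is null. Discard these sets for all $\pi\neq\pi'$.

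Each $h$ now has isolated zeros, and hence finitely many. Away from these points, the optimal policy is unique and locally constant. If the segment is a strict switch, then this policy changes from some $\pi_-$ to some $\pi_+\ne\pi_-$ at an interior point $u_0$. Let $x^\pm=x(u_0\pm\varepsilon)$.

At $u_0$, every other deterministic policy is either strictly worse than $\pi_\pm$, or crosses it with non-zero derivative. For small $\varepsilon$, it is thus worse than $\pi_\pm$ by $\Omega(\varepsilon)$ in $x^\pm$. Applying (1) to changes of a single action gives $\Gamma_{x^\pm}(e)=\Omega(\varepsilon)$ for every $e\notin\pi_\pm$. Lemma 4 therefore applies, with $\eta=\Omega(\varepsilon)$, at a state where $\pi_-$ and $\pi_+$ differ.

Every entry of row $f$ that varies is positive at $u_0$, so $\mathrm{KL}(x^-_f\|x^+_f)=O(\varepsilon^2)$. Since $N\le HT$, taking $\varepsilon$ to be a small multiple of $T^{-1/2}$ proves the first claim.

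If the switch is idle, then the gap of $f$ is bounded below on the segment. Either $N>T^{2/3}$, which already costs $\Omega(T^{2/3})$, or we can take $\varepsilon$ to be a small multiple of $T^{-1/3}$. This proves the second claim. ∎

### A.5 Upper Bounds and Classification

The proofs of Theorems 4 and 6 use the same estimates. Let $x$ be the true environment, and record only the last transition of each episode. Before episode $t$, let $N_t(e)$ be the number of recorded samples of $e$, and let $\hat x^t$ be the empirical environment, with unsampled rows chosen arbitrarily. Set
$$
w_t(e)=\min\Big\{2,\sqrt{C\log T/N_t(e)}\Big\},\qquad Y_t=\{y:\|y_e-\hat x^t_e\|_1\le w_t(e)\text{ for all }e\}.
$$
For large $C$, Hoeffding's inequality and a union bound show that $x\in Y_t$ for all $t$, with probability at least $1-1/T$. The last pair $e_t$ of episode $t$ has conditional law $m^{\sigma_t}_x/H$. Therefore, for $n\le T$,
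$$
\mathbb E\sum_{t\le n}m^{\sigma_t}_x\cdot w_t=H\,\mathbb E\sum_{t\le n}w_t(e_t)=O(\sqrt{n\log T}).\tag{6}
$$

**Proof of Theorem 4.** Statements 1, 2, and 3 are equivalent by Theorem 1, and 4 implies 5.

Assume 1. Shaping does not change regret, so by Lemma 2 we may replace $R^\Diamond$ with a Lipschitz row-wise reward. In episode $t$, choose $(\pi_t,y_t)$ to maximise $J_y(\pi)$ over all $\pi$ and all $y\in Y_t$, and play $\pi_t$. If $x\in Y_t$, then
$$
\ell_x(\pi_t)\le J_{y_t}(\pi_t)-J_x(\pi_t)=m^{\pi_t}_x\cdot(r_{y_t}-r_x)+(m^{\pi_t}_{y_t}-m^{\pi_t}_x)\cdot(R+r_{y_t}).
$$
The first term is $O(m^{\pi_t}_x\cdot w_t)$ because $r$ is row-wise and Lipschitz. The second is also of this order, by (2). Now (6) gives 4.

If 1 fails, take a witness and $A^\pi_x(e)<\theta<A^\pi_y(e)$. By Lemma 3, $[x,y]$ is a strict idle switch for all base rewards near $R_\theta$. By Lemma 5, almost all of them have $\mathrm{Reg}_T=\Omega(T^{2/3})$, so 5 fails. ∎

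**Proof of Theorem 5.** Any two environments are connected by changes of one row at a time. If there is no switch, then $O(x)$ is therefore constant, and the regret is zero.

*The general upper bound.* Act uniformly for $n=\lceil T^{2/3}\rceil$ episodes. Each pair is the first of an episode with probability bounded below, so these first transitions give an estimate with $\mathbb E\|\hat x-x\|=O(n^{-1/2})$. Afterwards, use only pairs in $O(\hat x)$. Since gaps are Lipschitz, the regret is $O(n+T/\sqrt n)=O(T^{2/3})$.

*The upper bound without idle switches.* Let $K=\lceil\log_4T\rceil$. We maintain nested sets $B_k$ of environments, each of which is a product of convex sets of rows. Initially, $B_1$ contains all environments. The *active* pairs are $E_k=\bigcup_{y\in B_k}O(y)$.

Phase $k$ lasts $n_k=\lceil C4^k(K-k+1)\rceil$ episodes, during which we choose uniformly among the active pairs at each state. We then estimate each active row from the first transitions of these episodes, and intersect its set with the ball of radius $2^{-k}$ around the estimate. If the intersection is empty, we leave the set unchanged. This defines $B_{k+1}$. The run ends by phase $K$.

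Say that phase $k$ *fails* if one of its estimates has error above $2^{-k}$. By Chernoff and Hoeffding bounds, this has conditional probability at most $4^{k-K}$, provided that $C$ is large.

Suppose that none of the first $k$ phases fails, so that $x\in B_{k+1}$. Take $y\in B_{k+1}$, and obtain $z$ from $y$ by resetting the rows outside $E_k$ to those of $x$, one at a time. Each of these segments lies in $B_k$, and varies a pair that is optimal nowhere in $B_k$. Since there is no idle switch, $O(z)=O(y)$. Moreover, $\|z-x\|\le2\cdot2^{-k}$. Every pair in $E_{k+1}$ thus has true gap $O(2^{-k})$.

The active sets are nested. Hence, if the first failure is in phase $k$, then every later episode still costs only $O(2^{-k})$. The total regret is
$$
O\Big(\sum_{k\le K}n_k2^{-k}+T\sum_{k\le K}4^{k-K}2^{-k}\Big)=O(2^K)=O(\sqrt T).
$$

*The lower bounds.* Let $U$ be the set of base rewards that have a strict idle switch. For a fixed segment, being a strict idle switch is an open condition on $R$. Hence $U$ is open, and by Lindelöf's theorem, countably many segments suffice to cover it. By Lemma 5, almost every $R\in U$ has $\mathrm{Reg}_T=\Omega(T^{2/3})$.

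It remains to show that almost every $R$ with an idle switch lies in $U$. Let $[x,y]$ be an idle switch for $R$. After exchanging the endpoints if necessary, some $\pi$ is optimal in $x$ but not in $y$. Consider the open cone
$$
\mathcal C=\{D\in\mathbb R^E:\ m^\pi_x\cdot D>m^{\pi'}_x\cdot D\text{ for all }\pi'\ne\pi\}.
$$
It is non-empty, since it contains the indicator of $\pi$. For all sufficiently small $D\in\mathcal C$, the segment is a strict idle switch for $R+D$. Thus $R$ is not a density point of the complement of $U$. By the Lebesgue density theorem, such points outside $U$ form a null set.

The same argument, with the word "idle" omitted, gives the bound $\Omega(\sqrt T)$. ∎

**Proof of Theorem 6.** Fix $x$ and $y$, and let $\delta_e=\|x_e-y_e\|_1$. We first show that, uniformly in $x$ and $y$,
$$
\max_\pi|J_x(\pi)-J_y(\pi)|=O\big(\max_\pi m^\pi_x\cdot\delta\big).\tag{7}
$$

Let $p(s,s')$ be the largest product of transition probabilities, in $x$, along a path from $s$ to $s'$, with $p(s,s)=1$. Define
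$$
d(s)=\max_{s',a'}\,p(s,s')\,\delta_{(s',a')}.
$$
Then $\delta_{(s,a)}\le d(s)$. By concatenating paths, we also have $p(s,s')\,d(s')\le d(s)$.

Any path from $s$ to $s'$ contains a simple such path as a subsequence of its transitions. A union bound over simple paths, and over the times of their transitions, shows that
$$
\mathbb P(s_t=s'\mid s_0=s)=O\big((t+1)^{|\mathcal S|}\,p(s,s')\big)\tag{8}
$$
under any policy in $x$.

Suppose that a modal reward $W$ satisfies $|W_x(s,a)-W_y(s,a)|=O(d(s))$, as rewards of depth $0$ do. For any discount $\beta<1$,
$$
V^\pi_x(s)-V^\pi_y(s)=\mathbb E\sum_t\beta^t\Big((W_x-W_y)(s_t,a_t)+\beta\,\big(x_{(s_t,a_t)}-y_{(s_t,a_t)}\big)\cdot V^\pi_y\Big),
$$
where the expectation is under $\pi$ in $x$, starting from $s$. By (8), this is $O(\sum_{s'}p(s,s')\,d(s'))=O(d(s))$. The same bound then holds for the optimal values.

A reward of the next depth therefore changes by
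$$
O\Big(\delta_{(s,a)}+d(s)+\sum_{s'}x_{(s,a)}(s')\,d(s')\Big)=O(d(s)).
$$
By induction, the left side of (7) is $O(\sum_s\mu_0(s)\,d(s))$. A policy that follows a best simple path from $s$ to $s'$, and then takes $a'$, has $m^\pi_x(s',a')\ge\gamma^{|\mathcal S|}\mu_0(s)\,p(s,s')$. This proves (7).

Now let $x$ be the true environment. In each of the first $n=\lceil T^{2/3}\rceil$ episodes, choose $(\pi_t,y_t)$ to maximise $m^\pi_y\cdot w_t$ over all $\pi$ and all $y\in Y_t$, and play $\pi_t$. Let $M_t=\max_\pi m^\pi_x\cdot w_t$. If $x\in Y_t$, then (2) gives
$$
M_t\le m^{\pi_t}_{y_t}\cdot w_t\le(1+4H)\,m^{\pi_t}_x\cdot w_t.
$$
Since $M_t$ is non-increasing, (6) yields $\mathbb E M_{n+1}=O(\sqrt{\log T/n})$.

In the remaining episodes, play a policy that is optimal in $\hat x^{n+1}$. If $x\in Y_{n+1}$, then by (7) each of them costs $O(M_{n+1})$. The total regret is
$$
O\big(n+T\sqrt{\log T/n}\big)=O\big(T^{2/3}\sqrt{\log T}\big).\qquad∎
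$$
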